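# Secure Aggregation of Low-Rank Updates Is Linear Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round secure aggregation of low-rank adaptation (LoRA) updates from clients with different ranks. SeFoRA (Xia et al., 2026) makes such updates summable by having all clients send linear sketches of one common size. We prove that, with enough clients, neither linearity nor the common size can be avoided. Consider any collusion-resistant protocol with independent shared keys and updates over $w$-bit words. Suppose that polylogarithmically many clients send at most $b$ bits and that the total client rank exceeds the layer width by a polylogarithmic factor. Then the federator's entire view can be simulated from a linear sketch of the aggregate with $O(wb)$ words. The proof rests on a new result in additive combinatorics: a sum of $\operatorname{polylog}(b)$ independent vectors in $\mathbb F_2^n$, each missing at most $b$ bits of entropy, is close to a mixture of cosets of codimension $O(b)$. Earlier arguments needed order $b$ summands or lost a polynomial factor in the codimension. It also follows that linear sketches are optimal for XOR streams of length $n\operatorname{polylog}(n)$, improving on order $n^2$.

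## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a $d\times s$ layer through a product of two thin matrices. In its federated version, client $i$ produces an update $\boldsymbol\Delta_i=\mathbf B_i\mathbf A_i$ of rank at most $r_i$, and a federator needs the aggregate $\boldsymbol\Delta=\sum_i\boldsymbol\Delta_i$. Sending the factors is cheap but exposes each client's update. Secure aggregation (Bonawitz et al., 2017) hides individual messages and reveals their sum. The sums of the factors, however, do not determine the sum of the products.

Xia et al. (2026) address this bilinear mismatch with the linear sketch of Tropp et al. (2017), and they name compatibility with secure aggregation as a benefit of linearity. They also note that low-rank clients pay for a sketch sized for the largest rank, and they ask for methods that balance this cost. Deciding whether a better design exists raises two challenges.

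**Challenge 1: Nonlinear encoders.** A client may quantize, hash or sample its factors, or apply any function to a masked update. A lower bound for linear sketches does not apply to such protocols.

**Challenge 2: Unequal budgets.** Strong clients may send very long messages. A protocol could conceivably use these messages to relieve the weak clients.

**Closely related work.** We discuss the nearest results here and the origins of our techniques in Appendix A.

Chen et al. (2023) show that each message of a secure protocol must carry as much information as the federator learns about the sum. This limits how much is learned, but it does not identify what can be learned. Wang et al. (2026) bound what a linear operator can observe in federated LoRA and leave nonlinear schemes open.

In streaming, Li, Nguyen and Woodruff (2014) reduce general algorithms to linear sketches when streams are extremely long. Hosseini, Lovett and Yaroslavtsev (2019) obtain such a reduction over $\mathbb F_2^n$ from $10n$ players, each holding an arbitrary vector and sending a short message. For a layer, $n=ds$, and emulating one such player takes clients of total rank $\min(d,s)$. Their combined message is also not short.

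**Our contributions.**

1. We show that secure protocols with independent shared keys reduce to linear sketches (Theorem 1). The sketch size is governed by the *shortest* messages, so, for fixed word size, all but polylogarithmically many clients must pay a constant fraction of the optimal sketch size (Corollary 1).
2. We obtain the same reduction, without a security assumption, for arbitrary nonlinear encoders followed by one summation.
3. We prove a robust Bogolyubov theorem with linear codimension and polylogarithmically many summands (Theorem 2). It lowers the number of players in the reduction from $10n$ to $\operatorname{polylog}(b)$.

## 2 Setup and Problem Formulation

Logarithms are in base 2, $\mathrm H$ is Shannon entropy, and $[N]=\{1,\dots,N\}$. Distances between distributions are in total variation. The *deficiency* of a random element $X$ of a finite group $G$ is
$$D(X)=\log|G|-\mathrm H(X).$$

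**Updates.** Arithmetic is modulo $q=2^w$. Client $i\in[N]$ holds arbitrary factors $\mathbf B_i\in\mathbb Z_q^{d\times r_i}$ and $\mathbf A_i\in\mathbb Z_q^{r_i\times s}$, where $1\le r_i\le\min(d,s)$. Aggregation weights are absorbed into the factors. The aggregate lies in $\mathbb G=\mathbb Z_q^{d\times s}$.

**Secure protocols.** The federator is party $0$. Each subset of $\{0\}\cup[N]$ may share a finite-valued key. The keys are mutually independent and independent of the inputs. This covers private coins, public seeds, pairwise masks, and secrets common to all clients.

Each client sends one fixed-length message, an arbitrary function of its factors and keys. The federator's *view* consists of its keys and all messages.

The protocol is *secure* if, for every $T\subseteq[N]$, the joint law of

- the keys known to at least one party in $\{0\}\cup T$, and
- the messages of the clients outside $T$

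depends on the inputs only through $\sum_{i\notin T}\boldsymbol\Delta_i$. We do not require that the aggregate be recoverable.

**Summation protocols.** In a *$b$-bit summation protocol*, each client maps its factors and a shared random variable $R$ to an abelian group of order at most $2^b$. The maps are arbitrary. The federator's view is a function of $R$ and the sum of these elements.

**Linear sketches.** A *linear sketch with $k$ words* consists of a random seed, a $\mathbb Z_q$-linear map $\mathcal S:\mathbb G\to\mathbb Z_q^k$ determined by the seed, and a randomized decoder. The seed is independent of $\boldsymbol\Delta$, and the decoder sees only the seed and $\mathcal S(\boldsymbol\Delta)$. Adding pairwise masks to the vectors $\mathcal S(\boldsymbol\Delta_i)$ gives a secure protocol with $wk$ bits per client.

> ***Research question:*** *Can a secure protocol give the federator something that no linear sketch of comparable size can give, or let its low-rank clients send much less than such a sketch?*

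## 3 Our Reduction and Contributions

We build a sketch from a protocol by running the protocol on random inputs with the prescribed aggregate.

**Grouping.** Partition the clients into groups $\mathcal T_0,\dots,\mathcal T_m$, each of total rank at least $\min(d,s)$. Every group can then hold any matrix as its sum. Each of $\mathcal T_1,\dots,\mathcal T_m$ contains one client with a short message.

**Random inputs.** Give group $j\ge1$ an independent uniform matrix $Z_j$, and give $\mathcal T_0$ the matrix $\boldsymbol\Delta-\sum_jZ_j$. Reveal all keys except those internal to one of $\mathcal T_1,\dots,\mathcal T_m$. Security forces all messages of $\mathcal T_j$ together to reveal at most $b$ bits about $Z_j$.

**Extracting the sketch.** Given these messages, the $Z_j$ remain independent, and their deficiencies are at most $b$ on average. We show that their sum is close to a mixture of uniform distributions on cosets $v+\Lambda$, where $\Lambda$ is defined by $O(wb)$ linear equations. The seed selects a coset, and its equations form the sketch.

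**Decoding.** The sketch determines $\boldsymbol\Delta+\Lambda$. The decoder draws a uniform element of $\boldsymbol\Delta-v+\Lambda$, uses it as the input of $\mathcal T_0$, and completes the view.

The main difficulty is the extraction step when $m$ is much smaller than $b$.

## 4 Theoretical Analysis and Insights

Fix $b\ge2$ and $0<\varepsilon\le1/2$. For a sufficiently large absolute constant $C$, put
$$m=\left\lceil\bigl(w+\log(1/\varepsilon)\bigr)(\log2b)^C\right\rceil.$$

**Assumption 1 (Total rank).** $\sum_{i=1}^Nr_i\ge2(m+1)\min(d,s)$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Consider a secure protocol in which at least $m$ clients send at most $b$ bits. There is a linear sketch with at most $Cwb$ words whose output, for every input, is within $\varepsilon$ of the federator's view.*

*(b) Consider a $b$-bit summation protocol. There is a linear sketch with at most $Cwb$ words whose output, for every $\boldsymbol\Delta$, is within $\varepsilon$ of a mixture of the federator's views on inputs with aggregate $\boldsymbol\Delta$.*

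The proof is in Appendix B.2. Part (a) places no restriction on the lengths of the other $N-m$ messages.

A *task* assigns a set of acceptable outputs to each aggregate. An example is to return a nearly optimal rank-$r$ approximation of $\boldsymbol\Delta$, with its entries read as signed integers. Let $k^\star(\gamma)$ be the least number of words in a linear sketch that solves the task with failure probability at most $\gamma$ on every aggregate.

**Corollary 1.** *Suppose Assumption 1 holds and $Cwb<k^\star(\gamma+\varepsilon)$. In any secure protocol that solves the task with failure probability at most $\gamma$, all but $m-1$ clients send more than $b$ bits, whatever their ranks. Conversely, $wk^\star(\gamma)$ bits per client suffice.*

Thus equal-size linear sketches are optimal up to a factor $O(w^2)$ and an extra failure probability $\varepsilon$, for every task.

**Why the hypotheses matter.** Without security, clients can send their factors and the federator recovers $\boldsymbol\Delta$ exactly. A linear sketch needs about $ds$ words for this.

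One short message is also not enough. Take $w=1$ and $n=ds$ even, and let $g$ be the inner-product function on $\mathbb F_2^n$. All clients apply pairwise masks. Client 1 sends the single bit $g(\text{masked update})$, and the others send their masked updates. This protocol is secure, and the federator obtains a pair $(y,g(\boldsymbol\Delta+y))$. All Fourier coefficients of $(-1)^g$ have modulus $2^{-n/2}$. Hence, for uniform $\boldsymbol\Delta$, a $k$-bit linear sketch produces such a pair with probability at most $\frac12+2^{k-n/2-1}$.

The next theorem shows that this kind of nonlinear information does not survive a small number of independent summands.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $b\ge2$ and $m_0\ge(\log2b)^{C_0}$. Let $X_1,\dots,X_{m_0}\in\mathbb F_2^n$ be independent, with $\frac1{m_0}\sum_jD(X_j)\le b$. Then the law of $\sum_jX_j$ can be written as*
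$$\tfrac13\pi+\tfrac23\pi',$$
*where $\pi'$ is a probability distribution and $\pi$ is a mixture of uniform distributions on cosets of codimension at most $C_0b$.*

The proof is in Appendix B.1. Using $O(\log(1/\varepsilon))$ independent blocks of summands reduces the weight of the remainder to $\varepsilon$.

**Corollary 2.**

*(a) If $A\subseteq\mathbb F_2^n$ has density at least $2^{-b}$ and $m_0\ge(\log2b)^{C_0}$, then the $m_0$-fold sumset of $A$ contains a coset of codimension at most $C_0b$.*

*(b) Take $w=1$. Suppose a streaming algorithm with $b$ bits of state and free randomness solves a task on $\mathbb F_2^n$, with failure probability at most $\gamma$, on all streams of at most $(m+1)n$ coordinate flips. Then an $O(b)$-bit linear sketch solves the task with failure probability at most $\gamma+\varepsilon$.*

Part (b) comes within a polylogarithmic factor of the stream length $2n$ conjectured by Kannan et al. (2018). It also covers partial functions and relations.

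## 5 Conclusion

Once the total rank is large enough, designing a one-round secure aggregation rule for LoRA amounts to designing a linear sketch. Low-rank clients cannot transfer its cost to stronger clients.

The result is asymptotic, with very large constants, and we do not give an efficient construction of the sketch. Theorem 1(a) assumes perfect security against all coalitions and independent shared keys. We do not treat arbitrary dealer-correlated keys, odd moduli, interaction, or total rank below the layer width.

# Appendix

## A Related Work

**Compression under secure aggregation.** Chen et al. (2022) and Gascón et al. (2023) determine communication costs for particular tasks when messages are added. Theorem 1 is a structural statement that applies to all tasks.

**Subspaces in sumsets.** For a set of density $2^{-b}$, Chang's methods (2002) give codimension $O(b)$ with $O(b)$ summands, as does the polynomial Freiman–Ruzsa theorem of Gowers et al. (2025). Sanders (2012) obtains codimension $O(b^4)$ with four summands. Kościuszko (2023), building on Konyagin, brings the exponent close to 3 with a larger constant number of summands. The polynomial Bogolyubov conjecture asks for codimension $O(b)$ with a constant number of summands. We do not prove that conjecture.

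**Origins of the techniques.** Lemma 2 is a codimension analogue of Cohen's theorem on sets with moderate doubling. Its proof follows his strategy of improving a constant through the fibring and endgame arguments of Gowers et al., written in Arıkan's (2009) notation. Lemma 3 uses dependent random choice. Lemma 4 combines the sifting of Kelley and Meka (2023) with an entropic form of the sampling argument of Croot and Sisask (2010). Lemma 6 is a simultaneous version of the density-restoring partition of Göös et al. (2017). Splitting the input into random shares and conditioning on the messages follows Hosseini et al. (2019).

## B Proofs

Until Appendix B.2, $G$ is a finite vector space over $\mathbb F_2$. A *density* is a nonnegative function on $G$ with mean 1. We write
$$(f*g)(u)=\mathbb E_xf(x)g(x+u),\qquad \hat f(\chi)=\mathbb E_xf(x)\chi(x).$$

For a subspace $V$, let $X/V$ be the image of $X$ in $G/V$, and let $U_V$ be uniform on $V$. Given side information $\omega$, define $D_V(X\mid\omega)=\dim V-\mathrm H(X\mid X/V,\omega)$. The chain rule gives
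$$D(X\mid\omega)=D(X/V\mid\omega)+D_V(X\mid\omega).\tag{1}$$
Both terms are nonnegative. Neither decreases when side information is added, and neither increases when an independent variable is added to $X$.

A *source* is a pair $\mathsf A=(X\mid\omega)$, and its size is $|\mathsf A|=D(X\mid\omega)$. From two independent copies define
$$\mathsf A^+=(X_1+X_2\mid\omega_1,\omega_2),\qquad \mathsf A^-=(X_1\mid X_1+X_2,\omega_1,\omega_2).$$
Then $|\mathsf A^+|\le|\mathsf A|$ and $|\mathsf A^+|+|\mathsf A^-|=2|\mathsf A|$. Superscripts are applied from left to right.

The *restriction* $\mathsf A_V$ is the source on $V$ obtained by revealing $X/V$ and subtracting a fixed representative of that coset. Its size is $D_V(X\mid\omega)$. The sources $(\mathsf A_V)^-$ and $(\mathsf A^-)_V$ agree up to relabeling the side information.

Call $\mathsf A$ *$\lambda$-irreducible* if $D(X/V\mid\omega)\le\lambda\operatorname{codim}V$ for every $V$. By (1), a minimizer $V$ of $|\mathsf A_V|+\lambda\operatorname{codim}V$ satisfies
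$$\mathsf A_V\text{ is }\lambda\text{-irreducible},\qquad\operatorname{codim}V\le|\mathsf A|/\lambda.\tag{2}$$

Finally, let $\mathrm d[X;Y]=\mathrm H(X'+Y')-\frac12\mathrm H(X)-\frac12\mathrm H(Y)$, where $X',Y'$ are independent with the laws of $X,Y$. Expanding the definition gives
$$2\,\mathrm d[Y;U_V]=\mathrm H(Y/V)+D_V(Y).\tag{3}$$

The following lemma contains the only non-elementary results that we use.

**Lemma 1 (Gowers et al., 2025, Theorem 1.8 and Lemma A.2).**

*(a) For all $X,Y$ in $G$, some subspace $V$ satisfies $\mathrm d[X;U_V]\le11\,\mathrm d[X;Y]$.*

*(b) For jointly distributed $X,Y$ and $Z=X+Y$,*
$$\mathbb E_{z\sim Z}\,\mathrm d[(X\mid Z=z);(Y\mid Z=z)]\le3I(X;Y)+2\mathrm H(Z)-\mathrm H(X)-\mathrm H(Y).$$

**Lemma 2 (Contraction).** *For every $\rho>0$ there is $L$ such that every source $\mathsf A$ admits a subspace $V$ with $\operatorname{codim}V\le L|\mathsf A|$ and $|(\mathsf A_V)^+|\le\rho|\mathsf A|$.*

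*Proof.* For $0<\lambda\le1$, let $\rho(\lambda)\in[0,1]$ be the least constant such that $|\mathsf A^+|\le\rho(\lambda)|\mathsf A|$ for all $\lambda$-irreducible sources, in all dimensions. This function is nondecreasing. By (2), it suffices to show that $\rho(\lambda)\to0$ as $\lambda\to0$.

Let $\mathsf A$ be $\lambda^2$-irreducible, and put $a=|\mathsf A|$. Apply (2) to $\mathsf A^-$ with parameter $\lambda$. This gives $V$ of codimension at most $2a/\lambda$ such that, for $\mathsf B=\mathsf A_V$, the source $\mathsf B^-$ is $\lambda$-irreducible. By monotonicity, $\mathsf B$ and $\mathsf B^+$ are also $\lambda$-irreducible.

Put $\sigma=|\mathsf B^+|$, $u=|\mathsf B^{++}|$ and $\rho=\rho(\lambda)$. By (1) and the definition of $\rho(\lambda)$,
$$|\mathsf A^+|\le\sigma+2\lambda a,\qquad u\le\rho\sigma,\qquad|\mathsf B^{-+}|\le\rho(2a-\sigma).\tag{4}$$

We now work inside $V$. Let $(X_j\mid\omega_j)$, $0\le j\le4$, be independent copies of $\mathsf B$. Put $\omega=(\omega_1,\dots,\omega_4)$ and $\Sigma=X_1+\dots+X_4$. By symmetry and the chain rule,
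$$I:=I(X_1+X_2;X_1+X_3\mid\Sigma,\omega)=|\mathsf B^{-+}|-|\mathsf B^{+-}|=|\mathsf B^{-+}|-2\sigma+u.\tag{5}$$

The variables $X_1+X_2$, $X_1+X_3$ and $X_2+X_3$ sum to zero and have equal conditional entropies given $(\Sigma,\omega)$. For a value $e$ of $(X_2+X_3,\Sigma,\omega)$, let $Y_e$ have the conditional law of $X_1+X_2$. Apply Lemma 1(b) conditionally on $(\Sigma,\omega)$, and then Lemma 1(a) for each $e$. We obtain subspaces $V_e$ with
$$\mathbb E_e\,\mathrm d[Y_e;U_{V_e}]\le33I.$$

Since $\operatorname{codim}V_e\le D(Y_e)+\mathrm H(Y_e/V_e)$, irreducibility of $\mathsf B$ together with (1) and (3) gives
$$D(X_0+Y_e\mid\omega_0)\le\lambda\operatorname{codim}V_e+D_{V_e}(Y_e)\le\lambda D(Y_e)+2\,\mathrm d[Y_e;U_{V_e}].$$
The left side averages to at least $D(X_0+X_1+X_2\mid\omega_0,\omega)\ge u$. Also, $\mathbb E_eD(Y_e)=|\mathsf B^{-+}|\le2a$. Hence $u\le2\lambda a+66I$.

Combining this with (4) and (5),
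$$2\sigma=|\mathsf B^{-+}|+u-I\le\rho(2a-\sigma)+\tfrac{65}{66}\rho\sigma+\lambda a.$$
Thus $\sigma(2+\rho/66)\le(2\rho+\lambda)a$, and (4) yields
$$\rho(\lambda^2)\le\frac{\rho(\lambda)}{1+\rho(\lambda)/132}+3\lambda.$$
The limit $\rho_*$ at zero therefore satisfies $\rho_*\le\rho_*/(1+\rho_*/132)$, so $\rho_*=0$. ∎

The next two lemmas turn this qualitative contraction into a density increment with polynomial bounds.

**Lemma 3 (Weak almost-periods).** *Let $f\ge0$ satisfy $\mathbb Ef^2=1$, and put $\psi=f*f$. Let $B\ge\kappa\ge4$. If $\{\psi\ge2^{-\kappa}\}$ has density at least $2^{-B}$, then $\psi$ has mean at least $2^{-16\kappa^{7/8}B^{1/8}}$ on some coset of codimension $O(B)$.*

*Proof.* Put $\kappa_i=8^i\kappa$ and $B_i=8^{-7i}B$. We construct decreasing subspaces $V_i$, starting from $V_0=G$, such that $\{\psi\ge2^{-\kappa_i}\}$ has relative density at least $2^{-\max(B_i,\kappa_i)}$ in some coset of $V_i$. Let $T$ be its intersection with that coset, and suppose $B_i>\kappa_i$.

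Write $\delta=2^{-\kappa_i}$. Draw $x$ with density $f^2$ and set
$$T_x=\{t\in T:f(x+t)\ge\delta f(x)/2\}.$$
For $t\in T$, Cauchy–Schwarz gives $\delta\le\psi(t)\le\delta/2+\Pr(t\in T_x)^{1/2}$. Hence $\mathbb E|T_x|^2\ge\delta^4|T|^2/16$. Moreover,
$$\Pr(t,t'\in T_x)\le4\delta^{-2}\psi(t+t').$$

Call $(t,t')$ bad if $\psi(t+t')<\delta^8$. Since $\delta^2\le1/256$,
$$\mathbb E\bigl[|T_x|^2-2\,\#\{\text{bad pairs in }T_x^2\}\bigr]\ge\delta^4|T|^2/32.$$
So some $T'=T_x$ has size at least $\delta^3|T|$, and at most half of its pairs are bad. Its relative density is at least $2^{-4B_i}$.

Translate $T'$ into $V_i$, which leaves pairwise sums unchanged. Apply Lemma 2 to its uniform distribution with $\rho=8^{-7}/16$. We obtain $V_{i+1}\le V_i$ of relative codimension at most $4LB_i$. The sum $Z$ of two independent uniform elements of $T'$ satisfies $D_{V_{i+1}}(Z)\le B_{i+1}/4$.

Let $\beta$ be the largest relative density of $\{\psi\ge2^{-\kappa_{i+1}}\}$ in a coset of $V_{i+1}$. Since $Z$ lies in this set with probability at least $1/2$,
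$$D_{V_{i+1}}(Z)\ge\tfrac12\log(1/\beta)-1.$$
Hence $\log(1/\beta)\le B_{i+1}/2+2\le\max(B_{i+1},\kappa_{i+1})$, which completes the step.

Stop at the first $i$ with $B_i\le\kappa_i$. Then $\kappa_i\le8\kappa(B/\kappa)^{1/8}$, and $\psi$ has mean at least $2^{-2\kappa_i}$ on the current coset. The total codimension is at most $8LB$. ∎

**Lemma 4 (Density increment).** *There is an absolute constant $C_1\ge1$ with the following property. Let $\mu\le2^b$ be a density, and let $1\le t\le b$ be an integer. On some coset of codimension at most $C_1t^3b$, the mean of $\mu$ is at least*
$$2^{-C_1b/\sqrt t}\,\|\mu^{*4}\|_\infty.$$

*Proof.* Put $\phi=\mu*\mu$, $M_p=\mathbb E\phi^p$ and $\gamma_p=M_p/M_{p-1}$. By Cauchy–Schwarz,
$$1\le\|\mu^{*4}\|_\infty=\gamma_2\le\gamma_3\le\dots\le2^b.$$
Choose $2\le p\le t+1$ with $\gamma_{p+1}\le2^{b/t}\gamma_p$. Let $\mathcal Z=\{\phi\ge\gamma_p/8\}$.

*Sifting.* For $v\in G^p$, put $g_v(x)=\prod_{j=1}^p\mu(x+v_j)$ and $\alpha_v=\mathbb Eg_v$. For uniform $v$ we have $\mathbb E_v(g_v*g_v)=\phi^p$, and hence $\mathbb E_v\alpha_v^2=M_p\ge1$.

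Now draw $v$ with density $\alpha_v^2/M_p$ and set $\nu=g_v/\alpha_v$. The expectation of $\nu*\nu$ is $\phi^p/M_p$. Therefore, for $X,Y$ drawn independently from $\nu$, averaging over $v$ gives
$$\mathbb E\phi(X+Y)=\gamma_{p+1},\qquad\Pr(X+Y\notin\mathcal Z)\le\tfrac18,\qquad\Pr(\alpha_v<\tfrac12)\le\tfrac14.$$
By Markov's inequality and a union bound, we can fix $v$ such that
$$\mathbb E\phi(X+Y)\le4\gamma_{p+1},\qquad\Pr(X+Y\in\mathcal Z)\ge\tfrac12,\qquad\nu\le2^{pb+1}\le2^{3tb}.\tag{6}$$

*Sampling.* Draw $Y_1,\dots,Y_{t^2}$ from $\nu$ and $S$ uniformly, all independently. Put $O_j=S+Y_j$. Let $S'$ be a conditionally independent copy of $S$ given $O=(O_j)_j$, and put $\tau=S+S'$. The variables $Y_j'=Y_j+\tau=O_j+S'$ are again independent with density $\nu$.

The joint density of $(S,O)$ is $g(z,o)=\prod_j\nu(z+o_j)$. Hence the density of $\tau$ at $u$ is
$$\mathbb E_{z,o}\frac{g(z,o)\,g(z+u,o)}{\mathbb E_{z'}g(z',o)}\le\|g\|_\infty\le2^{3t^3b},\tag{7}$$
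where terms with zero denominator are omitted.

Let $X,Y\sim\nu$ be independent of each other and of these variables. Independence and symmetry of the $Y_j'$ give
$$t^2I(X+\tau;Y_1')\le I(X+\tau;Y_1',\dots,Y_{t^2}')\le D(X)\le3tb.$$
The sum $(X+\tau)+Y_1'=X+Y_1$ lies in $\mathcal Z$ with probability at least $1/2$. Under the product of the two marginals, this event has probability $P=\Pr(X+\tau+Y\in\mathcal Z)$. Data processing for relative entropy gives $\frac12\log(1/P)-1\le3b/t$. Thus $P\ge2^{-6b/t-2}$.

*Finding the coset.* Put $\Psi=(\mu*\nu)*(\mu*\nu)$, so that $\Psi(u)=\mathbb E\phi(X+Y+u)$. By (6),
$$\gamma_p/16\le\Psi(0)\le4\cdot2^{b/t}\gamma_p,\qquad\mathbb E\Psi(\tau)\ge P\gamma_p/8.$$
Hence $\psi=\Psi/\Psi(0)$, which is at most 1, satisfies $\mathbb E\psi(\tau)\ge2^{-7b/t-7}$.

With $\kappa=15b/t$, it follows that $\Pr(\psi(\tau)\ge2^{-\kappa})\ge2^{-\kappa}$. By (7), the set $\{\psi\ge2^{-\kappa}\}$ has density at least $2^{-B}$, where $B=18t^3b$. Lemma 3 gives a coset of codimension $O(t^3b)$ on which $\Psi$ has mean at least $2^{-288b/\sqrt t}\gamma_2/16$.

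Since $\Psi$ is an average of translates of $\mu$, the mean of $\mu$ is at least as large on some translate of this coset. The factor $16$ is absorbed into $C_1$ because $b/\sqrt t\ge1$. ∎

Call a set *$\lambda$-spread* if its normalized indicator has mean at most $2^{\lambda c+2}$ on every coset of codimension $c$, for all $c$.

**Lemma 5 (Spread sets).** *There are absolute constants $\lambda,K,C_2>0$ with the following property. Let $\mu$ be the normalized indicator of a $\lambda$-spread set of density at least $2^{-b}$, where $b\ge2$. Then*
$$\sum_\chi|\hat\mu(\chi)|^\ell\le2^K\qquad\text{for all }\ell\ge(\log2b)^{C_2}.$$

*Proof.* Put $\mu_j=\mu^{*4^j}$. Let $F_j(c)$ be the logarithm of the largest mean of $\mu_j$ on a coset of codimension at most $c$. It is nondecreasing in $c$ and nonincreasing in $j$.

Apply Lemma 4 to the image of $\mu_j$ in each quotient of dimension at most $c$. For every $\beta\ge F_j(c)$ and every integer $1\le t\le\beta$, this gives
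$$F_{j+1}(c)\le F_j(C_1t^3\beta)+C_1\beta/\sqrt t.\tag{8}$$

Put $\lambda_0=(9C_1+1)^{-40}$, $\lambda=\lambda_0/2$ and $\lambda_{j+1}=\lambda_j^{1.1}$. We claim that
$$F_j(c)\le\lambda_jc\qquad\text{whenever }c\ge\lambda_j^{-3}.\tag{9}$$
For $j=0$, this follows from spreadness. If it holds for $j$, then $F_j(c')\le\lambda_jc'+\lambda_j^{-2}$ for all $c'\ge0$. Given $c\ge\lambda_j^{-3.3}$, use (8) with $\beta=\lambda_jc$ and $t=\lceil\lambda_j^{-1/4}\rceil$:
$$F_{j+1}(c)\le8C_1\lambda_j^{5/4}c+\lambda_j^{-2}+C_1\lambda_j^{9/8}c\le(9C_1+1)\lambda_j^{9/8}c\le\lambda_{j+1}c.$$
This proves (9).

Choose $J=O(\log\log2b)$ with $J\ge1$ and $\lambda_J^{-3}\ge b^2$. Every $c\in[\lambda_0^{-3},b^2]$ lies in $[\lambda_i^{-3},\lambda_i^{-3.3})$ for some $i\le J$. For such $c$ and all $j\ge J$, we get $F_j(c)\le\lambda_ic\le c^{0.7}$.

Let $\beta_j=\log\|\mu_j\|_\infty\le b$. Suppose $j\ge J$ and $\beta_j$ exceeds a sufficiently large constant $K$. Apply (8) with $c=\dim G$, $\beta=\beta_j$ and $t=\lceil\beta_j^{0.1}\rceil$. Since $\lambda_0^{-3}\le8C_1\beta_j^{1.3}\le b^2$,
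$$\beta_{j+1}\le(8C_1\beta_j^{1.3})^{0.7}+C_1\beta_j^{0.95}\le\beta_j^{0.96}.$$
Thus $\beta_j\le K$ for some $j\ge J$ with $j=O(\log\log2b)$. For $\ell\ge4^j$, we conclude that $\sum_\chi|\hat\mu(\chi)|^\ell\le\mu_j(0)\le2^K$. ∎

A *cell* is a subspace $V$ together with a nonempty product set $A_1'\times\dots\times A_h'$, where each $A_j'$ lies in one coset of $V$. Its *cost* is
$$\lambda\operatorname{codim}V+\sum_j\log\frac{|V|}{|A_j'|}.$$

**Lemma 6 (Partition).** *Every nonempty product set $A_1\times\dots\times A_h\subseteq G^h$ can be partitioned into cells whose factors are all $\lambda$-spread within their cosets. The cell containing a uniform point has expected cost at most $\sum_j\log(|G|/|A_j|)$.*

*Proof.* Among the finitely many partitions into cells, choose one of least expected cost. Comparison with the single cell having $V=G$ gives the bound.

Suppose that a factor of some cell, say $A_1'$, is not spread. Then its density increases by a factor greater than $2^{\lambda c+2}$ on a coset $Q$ of some $V'\le V$ of relative codimension $c$. Put $p=|A_1'\cap Q|/|A_1'|>0$.

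Split the cell according to whether its first coordinate lies in $Q$. Outside $Q$, keep $V$. Inside $Q$, use $V'$ and split every other factor along the cosets of $V'$. By (1), the terms for the other factors do not increase on average. The expected cost within the cell therefore changes by at most
$$(1-p)\log\frac1{1-p}+p\bigl(\lambda c-(\lambda c+2)\bigr)\le p(\log e-2)<0.$$
This contradicts minimality. ∎

### B.1 Proof of Theorem 2

Choose an integer $\ell\le(\log2b)^{O(1)}$ with $\ell\ge\bigl(\log(64(b+\ell))\bigr)^{C_2}$. Take $C_0$ large enough that $m_0\ge64\ell^4$.

*Reducing the deficiency.* Let $J$ be uniform on $[m_0]$ and put $\mathsf A_0=(X_J\mid J)$. Then $|\mathsf A_0|\le b$. Apply Lemma 2 with $\rho=1/2$ a total of $h=\lceil\log\ell\rceil$ times, each time replacing the current source $\mathsf A$ by $(\mathsf A_V)^+$.

The resulting source $\mathsf A_h$ has size at most $b/\ell$ and lives on a subspace of codimension at most $2Lb$. Up to a shift determined by its side information, it is the sum of $2^h$ independent samples of $\mathsf A_0$. Its side information includes their indices.

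*Flattening.* Suppose $X$ has density $\mu$, and reveal $U$ drawn uniformly from $(0,\mu(X))$. Given $U=u$, the variable $X$ is uniform on $\{\mu>u\}$. The relative size $\alpha(u)$ of this set is also the probability density of $U$. Comparing with the probability density $(1+u)^{-2}$ on $(0,\infty)$ gives
$$D(X\mid U)=\mathbb E\log\frac1{\alpha(U)}\le2\,\mathbb E\log(1+\mu(X))\le2D(X)+2.$$
The last step uses Jensen's inequality and $\mathbb E[1/\mu(X)]\le1$.

Take $2\ell$ independent copies of $\mathsf A_h$ and flatten each one conditionally on its side information. Then reveal their cell in the partition of Lemma 6. Its expected cost is at most $4(b+\ell)$. Call the outcome *good* if the cost is at most $32(b+\ell)$. This has probability at least $7/8$.

*A good cell.* Translate its factors into its subspace $V$, and let $\mu_1,\dots,\mu_{2\ell}$ be their normalized indicators on $V$. Lemma 5 applies to each of them. Put
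$$\nu=\mu_1*\dots*\mu_{2\ell},\qquad\theta(\chi)=|\hat\nu(\chi)|^{1/2}.$$
Hölder's inequality gives $\sum_\chi\theta(\chi)\le2^K$. So at most $2^{2K+1}$ characters have $\theta(\chi)\ge2^{-K-1}$. Let $V'$ be their common kernel, and let $\nu'$ be the average of $\nu$ over cosets of $V'$. Then
$$\|\nu-\nu'\|_\infty\le2^{-K-1}\sum_\chi\theta(\chi)\le\tfrac12.$$

Thus $\nu\ge\max(\nu'-\frac12,0)$. The right side is constant on cosets of $V'$ and has mean at least $1/2$. Hence the conditional law of the total sum dominates one half of a mixture of uniform distributions on cosets. Their codimension in $\mathbb F_2^n$ is at most
$$2Lb+32(b+\ell)/\lambda+2^{2K+1}=O(b).$$

*Removing repeated indices.* We sampled at most $4\ell^2$ indices, and they are distinct with probability at least $1-8\ell^4/m_0\ge7/8$. So there is a tuple of distinct indices given which the outcome is good with probability at least $3/4$. The law of the corresponding sum of the $X_j$ dominates $3/8$ of a mixture of the required form. Adding the remaining independent summands only mixes translates of these cosets. Since $3/8\ge1/3$, the theorem follows. ∎

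### B.2 Proof of Theorem 1

We first isolate the simulation step.

**Lemma 7.** *Let $Z_1,\dots,Z_m$ be independent and uniform on $\mathbb G=\mathbb Z_{2^w}^n$, and let $R$ be independent of them. Let $M_j$ be generated from $(Z_j,R,M_{<j})$ and fresh randomness. Suppose that $I(Z_j;M_j)\le b$ conditionally on every value of $(R,M_{<j})$. Then there is a linear sketch with at most $Cwb$ words whose output on every $x\in\mathbb G$ is within $\varepsilon$ of*
$$\Bigl(R,\ M_1,\dots,M_m,\ x-\sum_jZ_j\Bigr).$$

*Proof.* Given $(R,M_1,\dots,M_m)$, the $Z_j$ are independent because the likelihood factorizes. The conditional law of $Z_j$ depends only on $(R,M_{\le j})$.

Call $j$ *useful* if this law has deficiency at most $2b$. By Markov's inequality, $j$ is useful with probability at least $1/2$ given the past. Hoeffding's inequality gives at least $m/4$ useful indices, except with probability $e^{-m/8}\le\varepsilon/2$.

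Process the useful indices in blocks of size $\lceil(\log8b)^{C_0}\rceil$. We reveal further information and maintain a subgroup $\Lambda$ such that the sum of the processed variables is conditionally uniform on a known coset of $\Lambda$. Initially $\Lambda=\{0\}$.

For the next block, put $\Lambda^*=\{z:2z\in\Lambda\}$. The quotient $\Lambda^*/\Lambda$ is a vector space over $\mathbb F_2$. Reveal each $Z_j$ in the block modulo $\Lambda^*$. After a known translation, $Z_j\bmod\Lambda$ lies in this vector space. By the chain rule, its expected deficiency there is at most $2b$. The block's average deficiency is therefore at most $4b$ with probability at least $1/2$.

In that case, apply Theorem 2 and reveal the mixture component. With overall probability at least $1/6$, the block's sum modulo $\Lambda$ is uniform on a known coset of $\Lambda'/\Lambda$, where
$$\Lambda\le\Lambda'\le\Lambda^*,\qquad[\Lambda^*:\Lambda']\le2^{4C_0b}.$$
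Call this a *success*. The running sum is then uniform on a known coset of $\Lambda'$, and we replace $\Lambda$ by $\Lambda'$. Otherwise, reveal the block's sum and keep $\Lambda$.

For $C$ large enough, a Chernoff bound gives $w$ successes except with probability $\varepsilon/2$. Stop after the $w$-th success and reveal all unprocessed variables. Now $\sum_jZ_j$ is uniform on a known coset $v+\Lambda$.

It remains to count the equations defining $\Lambda$. Let $\Lambda^\perp$ be the group of linear forms $\mathbb G\to\mathbb Z_{2^w}$ that vanish on $\Lambda$. Duality for finite abelian groups gives $(\Lambda^*)^\perp=2\Lambda^\perp$. After a success, $(\Lambda')^\perp$ is therefore generated by $2\Lambda^\perp$ and at most $4C_0b$ further forms. Multiplication by $2^w$ annihilates every form. Hence the final $\Lambda^\perp$ has at most $4C_0wb$ generators, and $\Lambda$ is their common kernel.

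The seed consists of all revealed information, whose law does not involve $x$. The sketch evaluates these generators at $x$, which determines $x+\Lambda$. The decoder outputs $R$, the messages, and a uniform element of $x-v+\Lambda$. On the two exceptional events it uses the zero map and outputs anything. Outside these events, its output has exactly the required conditional law. ∎

*Grouping.* Put $n_0=\min(d,s)$. Start each of $\mathcal T_1,\dots,\mathcal T_m$ with a different client, chosen in part (a) to send at most $b$ bits. Add unused clients to each group until its total rank reaches $n_0$. Each total is below $2n_0$, so Assumption 1 leaves a group $\mathcal T_0$ of total rank at least $n_0$.

Every matrix is a sum of $n_0$ outer products. For each group and each matrix, fix factors whose products sum to that matrix. Run the protocol with group sums $Z_1,\dots,Z_m$, and with sum $\boldsymbol\Delta-\sum_jZ_j$ for $\mathcal T_0$.

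*Part (a).* Let $R$ consist of all keys except those whose holders lie entirely within one of $\mathcal T_1,\dots,\mathcal T_m$. Let $M_j$ consist of the messages of $\mathcal T_j$. It is a function of $Z_j$, $R$ and the group's internal keys, which are independent across groups.

Fix $j\ge1$, and let $i_*$ be the group's chosen client. Let $M_j'$ be $M_j$ with that client's message removed. Every key in $R$ is known to a party outside $\mathcal T_j$. By security against the complement of $\mathcal T_j$, the law of $(R,M_j')$ is a function $Q(z)$ of the group sum $z$ alone.

We claim that $Q$ is constant. Suppose $z$ is a sum of $h$ outer products, with $1\le h\le n_0$. Distribute them within the group so that $i_*$ holds the last one. Deleting that product does not change $(R,M_j')$. Induction on $h$ gives $Q(z)=Q(0)$.

Thus $Z_j$ is independent of $(R,M_j')$. Given any value of $R$, all information in $M_j$ about $Z_j$ comes from the additional message of $i_*$, so $I(Z_j;M_j)\le b$. The groups are independent given $R$, and Lemma 7 applies.

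The federator's keys and the keys of $\mathcal T_0$ belong to $R$. Hence the view is a function of the tuple simulated in Lemma 7. By security with $T=\emptyset$, its law is the same as on every other input with aggregate $\boldsymbol\Delta$.

*Part (b).* Let $R$ be the shared randomness, and let $M_j$ be the sum of the encodings in $\mathcal T_j$. It takes at most $2^b$ values, so Lemma 7 applies. The view on our random input is a function of the simulated tuple, and that input always has aggregate $\boldsymbol\Delta$. ∎

### B.3 Proofs of Corollaries 1 and 2

For Corollary 1, suppose that $m$ clients send at most $b$ bits. Apply the federator's output rule to the view simulated in Theorem 1(a). This solves the task with at most $Cwb$ words and failure probability at most $\gamma+\varepsilon$, a contradiction. The converse follows from pairwise masking.

For Corollary 2(a), apply Theorem 2 to independent uniform elements of $A$. Every coset in the mixture $\pi$ lies in the support of their sum.

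For Corollary 2(b), feed the algorithm $Z_1,\dots,Z_m$ and then $x-\sum_jZ_j$, using at most $n$ flips for each vector. Let $R$ be its randomness and $M_j$ its state after $Z_j$. Its output is a function of $(R,M_m,x-\sum_jZ_j)$, so Lemma 7 gives the required sketch. ∎
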